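# THE GRADIENT GROWTH NEEDED FOR RATE-OPTIMAL MODEL SELECTION IN BINARY REGRESSION

Claude

*Autonomous unpublished manuscript*

Kim and Jeon (2016) conjectured that the exponential loss selects variables less well than the logistic loss because its gradient is unbounded. We examine this through the smallest signal at which a generalized information criterion is uniformly consistent over logistic models with deterministic designs satisfying sparse Riesz conditions. Let $q$ bound the number of signals, $s$ the size of the candidate models and $\zeta$ the entries of the design, and put $\varepsilon=\sqrt{\log p/n}$. Assume that $p\ge n$, $q\log n=O(\log p)$ and $\zeta^2s\log p\le n^{1-\alpha}$ for some $\alpha>0$. The logistic loss then needs a signal of order $\varepsilon+\min\{\zeta q\varepsilon^2,(\zeta\varepsilon^2)^{1/3}\}$. The exponential loss needs order $\min\{\zeta\varepsilon,\varepsilon^{1/2}\}$, up to a factor $\log^3n$. On the polynomial scale, the conjectured ordering therefore holds below the line $q^2\log p=n$ when $\zeta$ grows, and is reversed above that line. Neither loss is optimal. A smooth, strictly convex margin loss that is Fisher consistent for the log odds attains the information bound $\varepsilon$ in all these regimes if and only if its gradient grows at least linearly and subexponentially. The reversal also occurs in a full factorial design with $p=n$.

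*Key words and phrases.* Exponential loss, generalized information criteria, logistic regression, lower bounds, selection consistency.

## 1. Introduction

An information criterion has two ingredients, a loss and a penalty. For binary responses that follow a logistic model, the negative log-likelihood is the customary loss, and the theory has concentrated on the penalty. Other losses identify the same coefficients, however. The exponential loss of boosting is one [8], and there is a large family of them [3].

Sufficient conditions for the consistency of likelihood-based criteria were given by Chen and Chen [5], Fan and Tang [7] and Barber and Drton [2]. Kim and Jeon [10] treated many losses at once through the class of quadratically supported risks (QSR). For the logistic loss, their conditions on the generalized information criterion (GIC) with penalty $\lambda$ include $\lambda\gg\max\{\log p,q\}/n$, a minimum signal much larger than $\sqrt\lambda$, and $\zeta^2s^2\lambda\to0$. More recently, Lee, Chae and Martin [11] obtained Bayesian selection consistency under conditions that include $q^3\log p=o(n)$. Chardon, Pathak and Zhivotovskiy [4] determined the worst-case size of the logistic likelihood ratio over all designs.

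These results do not rank losses. Kim and Jeon [10, Section 8] raised that question. They observed that their conditions are easier to meet when the gradient of the risk is small, and conjectured that the exponential loss is inferior to the logistic loss. On the other hand, Liu et al. [12] advocate the $\ell_0$-penalized exponential loss, mainly for computational reasons. We are not aware of an earlier result that decides the conjecture.

In this paper, we compare losses by the signal that their GIC needs in the worst case over deterministic sparse Riesz designs. We assume $p\ge n$ and the growth conditions (A1) and (A2) of Section 2. We find this signal up to constants for the logistic loss, and up to a factor $\log^3n$ for the exponential loss. Each loss can beat the other by a power of $n$, and the change occurs at $q^2\log p=n$. We also find how far the condition $\zeta^2s^2\lambda\to0$ can be relaxed: the logistic GIC attains the rate $\sqrt{\log p/n}$ exactly when $\zeta^2q^2\log p=O(n)$.

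The main result, Theorem 4, identifies the smooth, strictly convex, Fisher consistent margin losses that attain this rate in all such regimes. Let $\psi(t)$ be the size of the gradient at an observation misclassified with margin $t$. The necessary and sufficient condition is
$$\liminf_{t\to\infty}\frac{\psi(t)}{t}>0\qquad\text{and}\qquad\lim_{t\to\infty}\frac{\log\psi(t)}{t}=0.$$
In particular, a bounded gradient rules out optimality, although the model is correctly specified.

The two requirements have different sources. A loss that grows too slowly lets the criterion discard half of the true covariates at the price of fitting a few observations very badly. A loss that grows too fast lets a few misclassified observations make a noise covariate look better than a true one.

Section 2 describes the setting, and Section 3 gives sufficient conditions for consistency. Section 4 constructs the examples. The two classical losses are compared in Section 5, and the optimal losses are characterized in Section 6. Section 7 contains concluding remarks, and two technical proofs are in the Appendix.

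## 2. GICs and margin losses

Let $\mathbf X$ be a deterministic $n\times p$ matrix with rows $\mathbf x_i'$ and columns $X^j$. The responses $y_i\in\{-1,1\}$ are independent, with
$$\Pr(y_i=y)=F(yz_i),\qquad z_i=\mathbf x_i'\beta^*,\qquad F(t)=1/(1+e^{-t}).$$
We write $\sigma(\beta)$ for the support of $\beta$, $|\beta|_0$ for its size and $\pi^*=\sigma(\beta^*)$. The Euclidean and maximum norms are $\|\cdot\|$ and $|\cdot|_\infty$, the coordinate vectors are $\mathbf e_j$, and $v_-=\max\{-v,0\}$.

Let $\mathcal L$ be the class of twice continuously differentiable functions $\phi:R\to[0,\infty)$ with $\phi'<0<\phi''$ such that $\psi(t)=-\phi'(-t)$ satisfies
$$\psi(t)=e^t\psi(-t).\tag{2.1}$$
The function $\psi$ is positive and increasing. Identity (2.1) is Fisher consistency: for $0<f<1$, the function $f\phi(t)+(1-f)\phi(-t)$ is minimized at $t=F^{-1}(f)$. The logistic loss $\log(1+e^{-t})$ has $\psi=F$. The exponential loss $e^{-t/2}$ has $\psi(t)=e^{t/2}/2$, and it selects the same models as $e^{-t}$.

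For $\phi\in\mathcal L$, define
$$R_n(\beta)=\frac1n\sum_{i=1}^n\phi(y_i\mathbf x_i'\beta),\qquad R_n(\pi)=\inf_{\sigma(\beta)\subset\pi}R_n(\beta).$$
The $\mathrm{GIC}_\lambda$ minimizes $R_n(\pi)+\lambda|\pi|$ over $|\pi|\le s$. It is consistent if $\pi^*$ is the unique minimizer with probability tending to 1. Let $\mathcal M_s=\{\beta:|\beta|_0\le s\}$.

The numbers $p,q,s,\zeta$ depend on $n$, while $\phi$ is fixed. Throughout, $p\ge n$, $2\le q<s$, $\zeta\ge2$ and $\varepsilon=\sqrt{\log p/n}$. We write $u\gg v$ if $u/v\to\infty$. A *regime* is a sequence $(p,q,s,\zeta)$ satisfying the following conditions.

(A1) $\zeta^2s\log p\le n^{1-\alpha}$ for some $\alpha>0$ and all large $n$.

(A2) $q\log n=O(\log p)$.

Condition (A1) is always in force. Condition (A2) is used only in Sections 5 and 6 and in Lemma 4. Up to a logarithm, it describes the range in which the penalty of [10] can be of order close to $\varepsilon^2$.

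Fix $0<\rho\le1/6$ and $\rho^*\ge2$. Let $\mathcal P_n(b)$ be the set of problems $(\mathbf X,\beta^*)$ with the following properties.

(C1) $\|X^j\|^2=n$ and $|x_{ij}|\le\zeta$ for all $i,j$.

(C2) For all $\Delta\in\mathcal M_{2s}$,
$$\frac1n\sum_i(\mathbf x_i'\Delta)^2\le\rho^*\|\Delta\|^2,\qquad\frac1n\sum_iF'(z_i)(\mathbf x_i'\Delta)^2\ge\rho\|\Delta\|^2.$$

(C3) $|\pi^*|\le q$ and $|\beta_j^*|\ge b$ for all $j\in\pi^*$.

Condition (C2) combines the sparse Riesz condition with condition (4.5) of [10], which we impose at $\beta^*$ instead of at the oracle estimator. The margins $z_i$ need not be bounded.

A sequence $b=b_n$ is *sufficient* for $\phi$ if, for some deterministic $\lambda=\lambda_n$, the $\mathrm{GIC}_\lambda$ is consistent along every sequence of problems in $\mathcal P_n(b)$. To disprove sufficiency it is enough to work along a subsequence of sample sizes. The letters $c,C$ denote positive constants that depend only on $\phi,\rho,\rho^*$ and the constants in (A1) and (A2).

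We use the following consequence of [1, Theorem 5.2]. If $s\log p=o(N)$, there are $N\times p$ matrices $\Gamma$ with entries $\pm1$ such that $\|\Gamma\Delta\|^2=(1+o(1))N\|\Delta\|^2$ uniformly over $\mathcal M_{2s}$. We call them *nearly orthogonal sign matrices*. The next lemma is the standard information bound.

**LEMMA 1.** *If $b\ll\varepsilon$, no selection procedure is uniformly consistent over $\mathcal P_n(b)$.*

PROOF. Take a nearly orthogonal sign matrix and $\beta^*=b\mathbf e_j$, $1\le j\le p$. Each of these distributions has Kullback–Leibler divergence at most $nb^2/8$ from the one with $\beta^*=0$. By Fano's inequality, the average probability of identifying $j$ is at most $(nb^2/8+\log2)/\log p\to0$. □

## 3. Sufficient conditions for consistency

Let $m(\beta)=|\sigma(\beta)\setminus\pi^*|$. The following variant of [10, Theorem 1] allows the risk to grow only linearly far from its center.

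**LEMMA 2.** *Let $\eta\in(0,\infty]$, and let $\tilde\beta$ and $\delta\ge0$ be possibly random. Suppose that, with probability tending to 1, $\sigma(\tilde\beta)=\pi^*$, $|\tilde\beta_j|\ge b/2$ for $j\in\pi^*$, and*
$$R_n(\beta)-R_n(\tilde\beta)\ge c\min\Big\{\|\beta-\tilde\beta\|^2,\frac{\eta\|\beta-\tilde\beta\|}{\sqrt{|\pi^*|+m(\beta)}}\Big\}-\delta\{m(\beta)+1\}\tag{3.1}$$
*for all $\beta\in\mathcal M_s\setminus\{\tilde\beta\}$. If $\delta=o_p(\lambda)$, $\lambda=o(b^2)$ and $\lambda|\pi^*|/\eta=o(b)$, then the $\mathrm{GIC}_\lambda$ is consistent.*

PROOF. For $\pi\ne\pi^*$, put $m=|\pi\setminus\pi^*|$, $k=|\pi^*\setminus\pi|$ and
$$D=R_n(\pi)-R_n(\pi^*)+\lambda(m-k).$$
Note that $R_n(\pi^*)\le R_n(\tilde\beta)$. If $m\ge2k$, then $m\ge1$, and (3.1) gives $D\ge m(\lambda/2-2\delta)$.

If $m<2k$, then $m+1\le2k$ and $|\pi^*|+m\le3|\pi^*|$. Every $\beta$ supported in $\pi$ has $\|\beta-\tilde\beta\|\ge b\sqrt k/2$. Since $k\le|\pi^*|$,
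$$D\ge k\Big[\frac c4\min\Big\{b^2,\frac{\eta b}{|\pi^*|}\Big\}-2\delta-\lambda\Big].$$
With probability tending to 1, both bounds are positive for all $\pi$. □

A margin loss flattens in the direction of correct classification. Curvature far from the center must therefore come from observations whose margins decrease. The next lemma shows that these observations carry a fixed share of the sum of squares in every sparse direction. Its proof is in the Appendix. Put
$$M=\log(2\rho^*/\rho),\qquad I=\{i:|z_i|\le M\}.$$

**LEMMA 3.** *Under* (A1), (C1) *and* (C2), *with probability tending to 1,*
$$\sum_{i\in I}(y_i\mathbf x_i'\Delta)_-^2\ge cn\|\Delta\|^2\qquad\text{for all }\Delta\in\mathcal M_{2s}.$$

Consider the following two conditions on the loss.

(G1) $\liminf_{t\to\infty}\psi(t)/t>0$.

(G2) $\lim_{t\to\infty}t^{-1}\log\psi(t)=0$.

Under (G1), the risk is quadratically supported in the sense of [10] with an infinite radius.

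**PROPOSITION 1.** *Assume* (G1) *and the conditions of Lemma 3. With probability tending to 1,*
$$R_n(\beta)-R_n(\tilde\beta)\ge\nabla R_n(\tilde\beta)'(\beta-\tilde\beta)+c\|\beta-\tilde\beta\|^2$$
*for all $\beta,\tilde\beta\in\mathcal M_s$ with $|\mathbf X(\tilde\beta-\beta^*)|_\infty\le1$.*

PROOF. Put $t_i=y_i\mathbf x_i'\tilde\beta$ and $v_i=y_i\mathbf x_i'(\beta-\tilde\beta)$. Each remainder $\phi(t_i+v_i)-\phi(t_i)-\phi'(t_i)v_i$ is nonnegative. If $i\in I$ and $v_i<0$, then $|t_i|\le M+1$, and the remainder equals
$$\int_0^{|v_i|}\{\psi(t-t_i)-\psi(-t_i)\}\,dt.$$
The integrand is at least $ct$. For large $t$ this follows from (G1), and for bounded $t$ from the continuity and positivity of $\psi'$. The remainder is thus at least $cv_i^2/2$, and Lemma 3 completes the proof. □

Suppose in addition that $\sigma(\tilde\beta)=\pi^*$, and put $a=\nabla R_n(\tilde\beta)$. Then
$$|a'(\beta-\tilde\beta)|\le\{\|a_{\pi^*}\|^2+m(\beta)|a|_\infty^2\}^{1/2}\|\beta-\tilde\beta\|.$$
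Hence Proposition 1 gives (3.1) with
$$\eta=\infty,\qquad\delta=C\max\{\|a_{\pi^*}\|^2,|a|_\infty^2\}.\tag{3.2}$$
At $\tilde\beta=\beta^*$, we have $a=n^{-1}\sum_i\xi_i\mathbf x_i$ with $\xi_i=-y_i\psi(-y_iz_i)$. Identity (2.1) says that $F(z)\psi(-z)=F(-z)\psi(z)$, and so
$$\mathrm E\xi_i=0,\qquad\mathrm E\xi_i^2=\psi(z_i)\psi(-z_i)=\psi(|z_i|)^2e^{-|z_i|}.\tag{3.3}$$

## 4. Examples

Let $\mathcal E_n$ be the event that $\pi^*$ minimizes the $\mathrm{GIC}_\lambda$ for at least one $\lambda\ge0$. We construct problems with $\Pr(\mathcal E_n)\to0$. In these problems no choice of $\lambda$ succeeds, even one that depends on the data and on $\beta^*$.

The designs of Sections 4.1 and 4.2 have entries bounded by $\zeta/2$. Uniformly over $\mathcal M_{2s}$, they satisfy
$$\begin{aligned}\|\mathbf X\Delta\|^2&=(1+o(1))n\|\Delta\|^2,\\ \sum_iF'(z_i)(\mathbf x_i'\Delta)^2&\ge(F'(1)-o(1))n\|\Delta\|^2.\end{aligned}\tag{4.1}$$
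Normalizing the columns changes the coefficients by factors $1+o(1)$ and leaves the GIC unchanged. Since $F'(1)>1/6$, an example with minimum signal $b$ yields a member of $\mathcal P_n(b/2)$ for large $n$.

### 4.1. Losses that grow slowly

Let $k=2\cdot4^r\le q$ for an integer $r\ge0$. Let $H_k$ be the Sylvester–Hadamard matrix, with rows $\mathbf h_1'=(1,\dots,1),\mathbf h_2',\dots,\mathbf h_k'$. Define
$$\chi=(1,-1)'\otimes\{(1,1,1,-1)'\}^{\otimes r}.$$
Since $H_2(1,-1)'=(0,2)'$ and $H_4(1,1,1,-1)'=2(1,1,1,-1)'$,
$$\mathbf h_1'\chi=0,\qquad\mathbf h_l'\chi\in\{0,\pm\sqrt{2k}\}\quad\text{for all }l.\tag{4.2}$$
The example combines two familiar objects. The vector $\chi$ is built from a bent function [13] and has a flat transform. The constant vector has a concentrated transform, as in the extremal cases of the discrete uncertainty principle [6].

Choose $1\le\tau\le\zeta/2$ and $b>0$ with $2kb^2\le1$. Arrange the observations in $N=\lfloor n/2\rfloor$ pairs $(2i-1,2i)$, with a final zero row if $n$ is odd. The first $k$ covariates are equal within each pair and are assigned as follows.

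- Cell 1 consists of $\lfloor N/(k\tau^2)\rfloor$ pairs with covariates $\tau\mathbf h_1$.
- For $2\le l\le k$, cell $l$ consists of $\lfloor N/k\rfloor$ pairs with covariates $\mathbf h_l$.
- On the remaining pairs these covariates are zero.

For $j>k$, set $x_{2i-1,j}=-x_{2i,j}=\gamma_{ij}$, where $(\gamma_{ij})$ is a nearly orthogonal sign matrix with $N$ rows. Let $\beta^*$ equal $b\chi$ on $\pi^*=\{1,\dots,k\}$.

By (A1), every cell contains at least a fixed power of $n$ observations. The Gram matrix of the first $k$ columns is $\sum_l(1+o(1))(n/k)\mathbf h_l\mathbf h_l'$, and these columns are orthogonal to the others. Also $|z_i|\le1$ by (4.2). Thus (4.1) holds.

We need Talagrand's minoration for Bernoulli processes [15, Theorem 4.2.4]. Suppose that $\mathbf t_1,\dots,\mathbf t_J$ have pairwise Euclidean distances at least $A$ and satisfy $|\mathbf t_j|_\infty\le B$. For independent uniform signs $\omega_i$ and a universal $c>0$,
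$$\mathrm E\max_j\sum_i\omega_it_{ji}\ge c\min\{A\sqrt{\log J},A^2/B\}.\tag{4.3}$$

**PROPOSITION 2.** *For every $\phi\in\mathcal L$ there is $c_0>0$ with the following property. If $h=\tau kb$ satisfies*
$$b^2\psi(h)/h\le c_0\varepsilon^2,\tag{4.4}$$
*then $\Pr(\mathcal E_n)\to0$ in this example.*

PROOF. We first describe the oracle estimator $\hat\beta^o$, which minimizes $R_n$ on $\pi^*$. Let cell $l$ have size $n_l$, true linear predictor $\theta_l$ and proportion $f_l$ of positive responses. The model $\pi^*$ has one free parameter per cell, so its fitted predictors are $\hat\theta_l=F^{-1}(f_l)$. Hoeffding's inequality gives $\max_l|\hat\theta_l-\theta_l|=o_p(1)$. By Taylor's formula, with probability tending to 1,
$$R_n(\beta^*)-R_n(\pi^*)\le\frac Cn\sum_ln_l\{f_l-F(\theta_l)\}^2=O_p(k/n).\tag{4.5}$$

Next we bound $\lambda$ from below. Let $D$ be the set of pairs with different responses, and condition on all the sums $y_{2i-1}+y_{2i}$. This fixes $D$ and $\hat\beta^o$, while $\omega_i=y_{2i-1}$, $i\in D$, are independent uniform signs. For $j>k$, the gradient $a=\nabla R_n(\hat\beta^o)$ has coordinates
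$$a_j=-\frac1n\sum_{i\in D}\kappa_i\gamma_{ij}\omega_i,\qquad\kappa_i=\psi(\mathbf x_{2i}'\hat\beta^o)+\psi(-\mathbf x_{2i}'\hat\beta^o).\tag{4.6}$$
When $\max_l|\hat\theta_l|\le2$, all $\kappa_i$ lie in $[c,C]$.

Any two columns of $(\gamma_{ij})$ differ in $(1/2+o(1))N$ places. The pairs belong to $D$ independently, each with probability at least $2F'(1)>1/3$. Since $\log p=o(n)$, Hoeffding's inequality shows that, with probability tending to 1, any two columns differ in at least $N/7$ places of $D$.

We can therefore apply (4.3) with $A=c\sqrt n$ and $B=C$. The conditional mean of $\max_{j>k}|a_j|$ is at least $c\varepsilon$. Changing one sign changes this maximum by at most $C/n$, so its conditional variance is at most $C/n=o(\varepsilon^2)$ by the Efron–Stein inequality. Hence, with probability tending to 1, some $j>k$ has $|a_j|\ge c\varepsilon$.

The second derivative of $t\mapsto R_n(\hat\beta^o+t\mathbf e_j)$ is at most $C$ for $|t|\le1$. Adding covariate $j$ thus reduces the risk by at least $c_1\varepsilon^2$, where $c_1>0$ depends only on $\phi$. Since $s>k$, the model $\pi^*$ can be a minimizer only if
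$$\lambda\ge c_1\varepsilon^2.\tag{4.7}$$

Finally, consider $\beta^\dagger=\beta^*-b\sum_{j\le k}\mathbf e_j$. It has $k/2$ nonzero coordinates. Its linear predictor differs from the true one only in cell 1, where it is $-h$ instead of 0. The loss of each observation there increases by at most $\phi(-h)-\phi(0)\le h\psi(h)$. Therefore
$$R_n(\beta^\dagger)-R_n(\beta^*)\le\frac{h\psi(h)}{k\tau^2}=kb^2\frac{\psi(h)}h.$$
By (4.4) and (4.5), $\pi^*$ can be a minimizer only if $\lambda\le2c_0\varepsilon^2+O_p(1/n)$. With $c_0=c_1/4$, this contradicts (4.7) with probability tending to 1. □

### 4.2. Losses that grow rapidly

Let $1\le z\le\tau\le\zeta/2$ and $b$ satisfy
$$z^2\{e^z+\psi(z)^2\}\varepsilon^2\to0,\qquad n^{-1/2}\le b\le\frac1\tau,\qquad b\ll\frac{\tau\psi(z)\varepsilon^2}{\log n}.\tag{4.8}$$
These conditions imply $b^2\le b/\tau\to0$. Put $N=\lceil e^z\log p\rceil$ and $d=\lfloor\log p/\log n\rfloor\ge1$. Then $Nz^2=o(n)$, and $\binom Nd\le(n/2)^d\le p-2$ for large $n$.

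Let the last $n-N$ rows of $\mathbf X$ form a nearly orthogonal sign matrix. Assign a separate column $j(T)\ge3$ to each $d$-element subset $T$ of $\{1,\dots,N\}$. In the first $N$ rows, set
$$x_{i1}=z,\qquad x_{i,j(T)}=-\tau\quad\text{for }i\in T,$$
and let all other entries be zero. Take $\beta^*=\mathbf e_1+b\mathbf e_2$.

The contribution of the first $N$ rows to the Gram matrix of any $2s$ columns has trace at most $Nz^2+2sd\tau^2=o(n)$. On the other rows, $|z_i|\le1+b$. Thus (4.1) holds.

**PROPOSITION 3.** *Let $\phi\in\mathcal L$ and assume* (4.8). *With probability tending to 1, another model of size 2 has smaller risk than $\pi^*$. In particular, $\Pr(\mathcal E_n)\to0$.*

PROOF. Let $a=\nabla R_n(\beta^*)$. By (3.3) and (4.8),
$$\mathrm E\|a_{\pi^*}\|^2\le C/n+Nz^2\psi(z)^2e^{-z}/n^2=O(1/n).$$
For $\Delta$ supported in $\pi^*$ with $\|\Delta\|\le1$, use convexity on the first $N$ rows and Taylor's formula on the others. This gives
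$$R_n(\beta^*+\Delta)-R_n(\beta^*)\ge a'\Delta+c\|\Delta\|^2.$$
With probability tending to 1, the right side is positive for all such $\Delta$ of norm 1. By convexity,
$$R_n(\pi^*)\ge R_n(\beta^*)-O_p(1/n).\tag{4.9}$$

The number of negative responses among the first $N$ rows is binomial with mean $NF(-z)\ge(\log p)/2\gg d$. With probability tending to 1, it is at least $d$. Let $T$ consist of the first $d$ such rows, and put $\beta^\dagger=\mathbf e_1+b\mathbf e_{j(T)}$.

By (2.1), $\psi(z-1)=e^{z-1}\psi(1-z)\ge\psi(z)/e$. Since $\tau b\le1$, replacing $\beta^*$ by $\beta^\dagger$ reduces the loss of each row in $T$ by
$$\int_{z-\tau b}^z\psi(t)\,dt\ge\tau b\psi(z)/e.$$
The other rows among the first $N$ are unaffected.

The last $n-N$ responses are independent of $T$. By Taylor's formula and (3.3), their contribution to the change in risk is $O_p(b/\sqrt n)+O(b^2)=O_p(b^2)$. Together with (4.9),
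$$R_n(\beta^\dagger)-R_n(\pi^*)\le-\frac{d\tau\psi(z)}{en}\,b+O_p(b^2).$$
Since $d/n\ge\varepsilon^2/(2\log n)$, this is negative with probability tending to 1 by (4.8). □

### 4.3. The full factorial design

The failure in Section 4.1 also occurs in an exactly orthogonal design. Let $n=p$ be a power of 2, let $q=2\cdot4^r$, and take $\mathbf X=H_n=H_q\otimes H_{n/q}$. This is the two-level full factorial design with all interactions. Let $\pi^*$ index the $q$ columns of $H_q\otimes(1,\dots,1)'$, and let $\beta^*$ equal $b\chi$ on $\pi^*$.

**THEOREM 1.** *In this design, suppose that $q<s\le n^{1-\alpha'}$ for some $\alpha'>0$, and that $2qb^2\le1$.*

(i) *For the logistic loss, $\Pr(\mathcal E_n)\to0$ if $b\le c_0q\log n/n$.*

(ii) *For the exponential loss, and for every $\phi\in\mathcal L$ satisfying* (G1), *the $\mathrm{GIC}_\lambda$ is consistent if $\log n/n\ll\lambda\ll b^2$.*

PROOF. Conditions (A1), (C1) and (C2) hold with $\zeta=2$. The signal columns are those of Section 4.1 with $k=q$ and $\tau=1$. The $n/2$ columns of $H_{n/2}\otimes(1,-1)'$ are noise columns of the form used there, with $(\gamma_{ij})=H_{n/2}$. The proof of Proposition 2, restricted to these noise columns, gives (i), because $b^2\psi(h)/h\le b/q$.

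For (ii), we apply Lemma 2 and (3.2) with $\tilde\beta=\hat\beta^o$. As before, $|\mathbf X(\hat\beta^o-\beta^*)|_\infty=o_p(1)$, and $a_{\pi^*}=0$. Every noise column has equally many positive and negative entries in each cell. Pairing these entries, separately for each column, gives a representation of the form (4.6). By Hoeffding's inequality,
$$\Pr\Big(|a_j|>C\varepsilon,\ \max_l|\hat\theta_l|\le2\Big)\le2n^{-2}$$
for a suitable $C$. Thus $\delta=O_p(\varepsilon^2)$.

It remains to bound the coordinates of $\hat\beta^o_{\pi^*}=H_q'\hat\theta/q$ from below. Let $\bar\theta_l$ be $\hat\theta_l$ truncated to $[-2,2]$. It is a Lipschitz function of $f_l$, and $\bar\theta=\hat\theta$ with probability tending to 1.

The cells have equal sizes and $\theta_l\in\{0,\pm b\sqrt{2q}\}$. By symmetry, $\mathrm E\bar\theta_l=\nu\theta_l$ for a common $\nu$. Moreover,
$$|\nu-1|\,b\sqrt{2q}\le\max_l\mathrm E|\bar\theta_l-\theta_l|\le C\sqrt{q/n},$$
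so $\nu\to1$. The vector $H_q'\bar\theta/q$ has mean $\nu b\chi$, and changing one response changes each coordinate by at most $C/n$. By the bounded differences inequality, its maximum deviation from its mean is $O_p(\varepsilon)=o_p(b)$. Hence $\min_{j\in\pi^*}|\hat\beta_j^o|\ge b/2$ with probability tending to 1. □

REMARK 1. Take $q\asymp(n/\log n)^{2/3}$. Throughout the range
$$(\log n/n)^{1/2}\ll b\le c(\log n/n)^{1/3},$$
the exponential loss selects the true model, while the likelihood misses it for every $\lambda$. All success probabilities in this example lie between $F(-1)$ and $F(1)$.

## 5. The logistic and exponential losses

We now show that the examples are the worst cases for the two classical losses, up to a logarithmic factor for the exponential loss. Both proofs use the following count, which is proved in the Appendix.

**LEMMA 4.** *Assume* (A2) *and $|\pi^*|\le q$, and let $G:R\to[0,1]$ be monotone. As $\beta$ ranges over $\{m(\beta)\le m\}$, the array $(\lfloor nG(y\mathbf x_i'\beta)\rfloor)_{i\le n,\,y=\pm1}$ takes at most $p^{C(m+1)}$ values.*

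### 5.1. Logistic loss

**THEOREM 2.** *In any regime, put*
$$r_{\log}=\varepsilon+\min\{\zeta q\varepsilon^2,(\zeta\varepsilon^2)^{1/3}\}.$$
*For the logistic loss, every $b\gg r_{\log}$ is sufficient and no $b\ll r_{\log}$ is sufficient.*

PROOF. Put $\Delta=\beta-\beta^*$, $v_i=y_i\mathbf x_i'\Delta$ and $d_i=\phi(y_i\mathbf x_i'\beta)-\phi(y_iz_i)$. We use the device of averaging a candidate density with the true one (see [16]). With $T_i=\log\{(1+e^{-d_i})/2\}$, we have the identity
$$d_i=2\log\cosh(d_i/2)-2T_i.\tag{5.1}$$

Let $f_i(y)=(\lfloor nF(y\mathbf x_i'\beta)\rfloor+1)/n$. Then $e^{-d_i}\le f_i(y_i)/F(y_iz_i)$ and $f_i(1)+f_i(-1)\le1+2/n$. For each fixed array $(f_i(y))$,
$$\mathrm E\prod_i\frac{1+f_i(y_i)/F(y_iz_i)}2\le(1+1/n)^n\le e.$$
Apply Markov's inequality, and take a union bound over the arrays of Lemma 4 and over $m\ge0$. With probability tending to 1,
$$\sum_iT_i\le C\{m(\beta)+1\}\log p\qquad\text{for all }\beta.\tag{5.2}$$

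If $i\in I$ and $v_i<0$, convexity gives $d_i\ge F(-M)|v_i|$. Also $\log\cosh(t/2)\ge c\min\{t^2,|t|\}$. By Lemma 3,
$$\sum_i\log\cosh(d_i/2)\ge\frac{cn\|\Delta\|^2}{\max\{1,|v|_\infty\}},$$
where $|v|_\infty\le\zeta\sqrt{|\pi^*|+m(\beta)}\,\|\Delta\|$. With (5.1) and (5.2), this proves (3.1) for $\tilde\beta=\beta^*$, $\eta=1/\zeta$ and $\delta=C\varepsilon^2$.

Condition (C2) with $\Delta=\beta^*$ gives $\rho\|\beta^*\|^2\le\sup_tt^2F'(t)\le1$. Hence $|\pi^*|\le C\min\{q,b^{-2}\}$. If $b\gg r_{\log}$, then $b\gg\varepsilon$ and $b\gg\zeta\varepsilon^2\min\{q,b^{-2}\}$. Lemma 2 therefore applies when $\lambda/\varepsilon^2\to\infty$ sufficiently slowly.

For the lower bound, let $k$ be the largest number of the form $2\cdot4^r$ not exceeding $\min\{q,(\zeta\varepsilon^2)^{-2/3}\}$. Use Section 4.1 with $\tau=\zeta/2$ and signal $b'=c\tau k\varepsilon^2$, where $c=\min\{c_0,1\}$. Then $2kb'^2\le1$, and (4.4) holds because $\psi\le1$. Moreover,
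$$b'\asymp\min\{\zeta q\varepsilon^2,(\zeta\varepsilon^2)^{1/3}\}.$$
If $b\ll r_{\log}$, then along a subsequence either $b\ll b'$ or $b\ll\varepsilon$. Proposition 2 covers the first case and Lemma 1 the second. □

REMARK 2. Since $(\zeta\varepsilon^2)^{1/3}\gg\varepsilon$, we have $r_{\log}\asymp\varepsilon$ exactly when $\zeta^2q^2\log p=O(n)$. Thus the quadratic restriction in [10, Theorem 2] is unavoidable for the size of the true model. For the size $s$ of the candidate models, the linear restriction (A1) is enough.

### 5.2. Exponential loss

**THEOREM 3.** *In any regime, put*
$$r_{\exp}=\min\{\zeta\varepsilon,\varepsilon^{1/2}\}.$$
*For the exponential loss, every $b\gg r_{\exp}$ is sufficient and no $b\ll\varepsilon+r_{\exp}/\log^3n$ is sufficient.*

PROOF. We establish (3.1) with $\tilde\beta=\beta^*$ and $\eta=\infty$ twice, first with $\delta=O_p(\zeta^2\varepsilon^2)$ and then with $\delta=O_p(\varepsilon)$. Taking the smaller $\delta$, Lemma 2 gives consistency whenever $r_{\exp}^2\ll\lambda\ll b^2$.

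By (3.3), $\mathrm E\xi_i^2=1/4$ whatever the value of $z_i$. Hence $\mathrm E\|a_{\pi^*}\|^2\le q/n=O(\varepsilon^2)$. Symmetrization and the maximal inequality for sums of random signs give
$$\mathrm E|a|_\infty\le\frac{2\zeta\sqrt{2\log(2p)}}n\,\mathrm E\|\xi\|\le C\zeta\varepsilon.$$
The first bound follows from (3.2).

For the second, put $u=\mathbf X(\beta-\beta^*)$, $v_i=y_iu_i$, $w_i=e^{-y_iz_i/2}$ and $g(t)=\min\{e^{-t/2},2\}$. Then
$$n\{R_n(\beta)-R_n(\beta^*)\}=\sum_iw_i\{g(v_i)-1\}+\sum_iw_i\max\{e^{-v_i/2}-2,0\}.\tag{5.3}$$
We have $\mathrm Ew_i^2=1$ and $\mathrm E[w_i1\{y_i=y\}]=\sqrt{F'(z_i)}$ for both values of $y$. The first sum in (5.3) therefore has expectation
$$\sum_i\sqrt{F'(z_i)}\,\{g(u_i)+g(-u_i)-2\}.$$
These terms are nonnegative, and they are at least $cu_i^2$ when $i\in I$ and $|u_i|\le2$. The terms of the second sum in (5.3) are nonnegative, and they are at least $cv_i^2$ when $i\in I$ and $v_i<-2$. Let $Z(\beta)$ be the first sum minus its expectation. By Lemma 3,
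$$R_n(\beta)-R_n(\beta^*)\ge c\|\beta-\beta^*\|^2-|Z(\beta)|/n.$$

Rounding $g$ down to a multiple of $2/n$ changes $Z(\beta)$ by at most $(2/n)\sum_i(w_i+\mathrm Ew_i)$, whose expectation is at most 4. After rounding, Lemma 4 applied to $g/2$ and $\beta-\beta^*$ leaves at most $p^{C(m+1)}$ sums with $m(\beta)\le m$. Their $i$th terms, before centering, are bounded by $w_i$ in absolute value. Symmetrization and the same maximal inequality give
$$\mathrm E\sup_{m(\beta)\le m}|Z(\beta)|\le C\sqrt{n(m+1)\log p}.$$
Splitting according to $2^l\le m(\beta)+1<2^{l+1}$, we obtain
$$\mathrm E\sup_\beta\frac{|Z(\beta)|}{n\{m(\beta)+1\}}\le C\varepsilon\sum_{l\ge0}2^{-l/2}=O(\varepsilon).$$
This is the second bound.

For the lower bound, Lemma 1 applies along any subsequence with $\zeta<2\log^3n$. We may thus assume $\zeta\ge2\log^3n$. In Section 4.2, take
$$z=\log(\varepsilon^{-2})-3\log\log n,\qquad\tau=\min\{\zeta/2,\varepsilon^{-1/2}\},$$
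and signal $b'=\tau\varepsilon/\log^3n$. By (A1), for large $n$ we have $1\le z\le\log n$ and $\tau\ge\log^3n$. Thus $\varepsilon\le b'\le1/\tau$. Further,
$$e^z=4\psi(z)^2=\frac1{\varepsilon^2\log^3n},\qquad\frac{\tau\psi(z)\varepsilon^2}{\log n}=\frac{\tau\varepsilon}{2\log^{5/2}n}\gg b'.$$
Hence (4.8) holds. Since $b'\asymp\varepsilon+r_{\exp}/\log^3n$, Proposition 3 completes the proof. □

REMARK 3. For bounded covariates, the exponential loss attains the information bound in every regime, with no bound on the true margins. Its unbounded gradient can worsen the rate only when the design has large entries.

### 5.3. Comparison

Call one loss *polynomially better* than another if there are a sequence $b$ and a constant $\nu>0$ such that $b$ is sufficient for the first loss and $n^\nu b$ is not sufficient for the second.

**COROLLARY 1.** *Consider a regime with $\zeta=n^{\alpha_1+o(1)}$, $q=n^{\alpha_2+o(1)}$ and $\varepsilon=n^{-\alpha_3+o(1)}$.*

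(i) *If $\alpha_2>\alpha_3$, the exponential loss is polynomially better than the logistic loss.*

(ii) *If $\alpha_2<\alpha_3$ and $\alpha_1>0$, the logistic loss is polynomially better than the exponential loss.*

(iii) *In the remaining cases, neither is polynomially better than the other.*

PROOF. By Theorems 2 and 3, it suffices to compare the exponents of $r_{\log}/\varepsilon$ and $r_{\exp}/\varepsilon$. They are
$$L=\max\Big\{0,\min\Big\{\alpha_1+\alpha_2-\alpha_3,\frac{\alpha_1+\alpha_3}3\Big\}\Big\},\qquad E=\min\Big\{\alpha_1,\frac{\alpha_3}2\Big\}.$$
Condition (A1) gives $2\alpha_1+\alpha_2<2\alpha_3$.

If $\alpha_2\ge\alpha_3$, then $\alpha_1<\alpha_3/2$, so $E=\alpha_1<(\alpha_1+\alpha_3)/3$. Thus $L>E$ when $\alpha_2>\alpha_3$, and $L=E$ when $\alpha_2=\alpha_3$.

If $\alpha_2<\alpha_3$, then $\alpha_1+\alpha_2-\alpha_3$ is less than both $\alpha_1$ and $\alpha_2/2$, and hence less than $E$. Thus $L<E$ when $\alpha_1>0$, and $L=E=0$ when $\alpha_1=0$. □

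Both strict orderings occur. Case (i) includes the regime
$$\zeta=2,\qquad q=\lceil n^{2/5}\rceil,\qquad s=q+1,\qquad p=n^q.\tag{5.4}$$
Case (ii) includes $p=n$, $q=2$, $s=3$ and $\zeta=2n^{1/4}$.

## 6. Rate-optimal losses

Call $\phi$ *rate-optimal* if, in every regime, every $b\gg\varepsilon$ is sufficient for $\phi$. By Lemma 1, no selection procedure has a better rate.

**THEOREM 4.** *A loss $\phi\in\mathcal L$ is rate-optimal if and only if it satisfies* (G1) *and* (G2). *In that case, in every regime, the $\mathrm{GIC}_\lambda$ is uniformly consistent over $\mathcal P_n(b)$ whenever $\varepsilon^2\ll\lambda\ll b^2$.*

PROOF. Assume (G1) and (G2), and let $a=\nabla R_n(\beta^*)$. By (3.3) and (G2), $\mathrm E\xi_i^2\le Ce^{-|z_i|/2}$. Hence $\mathrm E\|a_{\pi^*}\|^2\le Cq/n=O(\varepsilon^2)$.

The rows with $|z_i|>8\log n$ have $\mathrm E|\xi_i|\le Cn^{-2}$, so they contribute $O_p(\zeta n^{-2})$ to $|a|_\infty$. On the other rows, $|\xi_i|\le\psi(8\log n)=n^{o(1)}$. Bernstein's inequality, (C1) and a union bound give
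$$|a|_\infty=O_p(\varepsilon+n^{o(1)}\zeta\varepsilon^2)=O_p(\varepsilon),$$
because $\zeta\varepsilon\le n^{-\alpha/2}$. Lemma 2 and (3.2) prove consistency.

Suppose next that (G1) fails. Take any regime with $q\varepsilon\to\infty$, such as (5.4). There is a sequence $t_n\to\infty$ with
$$t_n\le\min\{q\varepsilon,\log n\},\qquad\nu_n=\psi(t_n)/t_n\to0.$$
Put $b=\varepsilon\nu_n^{-1/4}\gg\varepsilon$. Since $\nu_n\ge\psi(0)/\log n$, condition (A1) gives $t_nb\to0$.

Let $k$ be the largest number of the form $2\cdot4^r$ not exceeding $t_n/b$, and let $\tau=1$. For large $n$, we have $k\le q$, $2kb^2\le2t_nb\le1$ and $t_n/4<h=kb\le t_n$. Therefore
$$b^2\psi(h)/h\le4b^2\nu_n=4\nu_n^{1/2}\varepsilon^2=o(\varepsilon^2).$$
By Proposition 2, $b/2$ is not sufficient.

Finally, suppose that (G2) fails. Since $\psi$ is increasing, there are $0<\nu<1$ and $t_l\to\infty$ with $\psi(t_l)\ge e^{\nu t_l}$. Consider the regime
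$$p=n,\qquad q=2,\qquad s=3,\qquad\zeta=2n^{1/2-\nu/6},$$
and the signal $b=n^{-1/2+\nu/12}\gg\varepsilon$. Along $n=\lceil e^{3t_l}\rceil$, take $z=t_l$ and $\tau=\zeta/2$.

By (2.1), $\psi(z)\le\psi(0)e^z\le Cn^{1/3}$, so the first condition in (4.8) holds. The second holds because $\tau b=n^{-\nu/12}$. The third follows from
$$\frac{\tau\psi(z)\varepsilon^2}{\log n}=\frac{\tau\psi(z)}n\ge cn^{-1/2+\nu/6}\gg b.$$
By Proposition 3, $b/2$ is not sufficient. □

REMARK 4. The logistic loss violates (G1), and the exponential loss violates (G2). A loss satisfying both conditions is
$$\phi(t)=\int_t^\infty\frac{\sqrt{1+u^2}}{1+e^u}\,du,\qquad\psi(t)=\sqrt{1+t^2}\,F(t).$$
Identity (2.1) is immediate. For strict convexity, note that $\psi'(t)/\psi(t)=t/(1+t^2)+F(-t)$. This is positive for $t\ge0$. For $t<0$, the first term is at least $-1/2$ and the second exceeds $1/2$.

## 7. Concluding remarks

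The size of the gradient, on which the conjecture of [10] rests, controls how much a noise covariate can reduce the risk. The growth of the loss also controls how much the risk increases when true covariates are removed. The second effect is not visible in a local quadratic expansion, and it is the reason why the likelihood can lose to the boosting loss.

Our results concern worst-case rates for the global minimizer of the unconstrained GIC. They do not compare leading constants or rank the losses for a particular random design, such as a Gaussian one. The hinge loss, also mentioned in [10], is not in $\mathcal L$.

Two gaps remain. When $\zeta$ is unbounded, the bounds in Theorem 3 can differ by a factor as large as $\log^3n$. Also, condition (A2) requires $p$ to grow faster than any power of $n$ when $q\to\infty$. Theorem 1 shows that the reversal persists for $p=n$, but we have not determined the worst-case rates without (A2).

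## APPENDIX

### A.1. Proof of Lemma 3

We use Maurey's empirical approximation, as in Rudelson and Vershynin [14], at dyadic levels of accuracy, as in Haviv and Regev [9].

Let $\Delta\in\mathcal M_{2s}$ have norm 1, and put $u=\mathbf X\Delta$ and $B=\zeta\sqrt{2s}$. Then $|u|_\infty\le B$. Since $F'(z)\le\min\{1/4,e^{-|z|}\}$, condition (C2) gives
$$\sum_{i\in I}u_i^2\ge4(\rho-e^{-M}\rho^*)n=2\rho n.\tag{A.1}$$

Let $\mathcal H=\{2^l\sqrt\rho:l\ge0\}\cap(0,B]$, which has $O(\log n)$ elements. For $h\in\mathcal H$, put $r_h=\lceil32B^2\log(4n)/h^2\rceil$. Let $\mathcal U_h$ be the set of averages of $r_h$ vectors, with repetition, from $\{0\}\cup\{\pm\sqrt{2s}X^j:j\le p\}$. Then $|\mathcal U_h|\le(2p+1)^{r_h}$.

Since $\sum_j|\Delta_j|\le\sqrt{2s}$, the vector $u$ is the mean of a distribution on these $2p+1$ vectors. By Hoeffding's inequality, an average of $r_h$ independent draws is within $h/4$ of $u$ in every coordinate with probability at least $1/2$. Hence
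$$|u-\bar u|_\infty\le h/4\qquad\text{for some }\bar u\in\mathcal U_h.\tag{A.2}$$

For fixed $\bar u\in\mathcal U_h$, let $A=\{i\in I:|\bar u_i|\ge3h/4\}$, and let $K$ count the $i\in A$ with $y_i\bar u_i<0$. These events are independent, each with probability at least $\vartheta=F(-M)$. Thus $\mathrm Ee^{-K}\le e^{-\vartheta|A|/2}$. By Markov's inequality and a union bound,
$$K\ge\vartheta|A|/2-2r_h\log(2p+1)$$
for all $h\in\mathcal H$ and all $\bar u\in\mathcal U_h$, except on an event of probability at most $|\mathcal H|/p\to0$. This event does not depend on $\Delta$.

Outside this event, choose $\bar u$ as in (A.2). Every $i\in I$ with $|u_i|\ge h$ belongs to $A$, and every index counted by $K$ has $y_iu_i\le-h/2$. Therefore
$$h^2\,\#\{i\in I:y_iu_i\le-h/2\}\ge\frac\vartheta2h^2\,\#\{i\in I:|u_i|\ge h\}-CB^2\log n\log p.$$
We sum over $h\in\mathcal H$. The sum of $h^2$ over the levels $h\le t$ is at most $4t^2/3$ for all $t\ge0$, and at least $(t^2-\rho)/4$ for $0\le t\le B$. With (A.1), this gives
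$$\frac{16}3\sum_{i\in I}(y_iu_i)_-^2\ge\frac{\vartheta\rho n}8-C\zeta^2s\log p\,\log^2n.$$
The last term is $o(n)$ by (A1). The lemma follows by homogeneity. □

### A.2. Proof of Lemma 4

The set $\{m(\beta)\le m\}$ is a union of at most $p^m$ coordinate subspaces of dimension at most $q+m$. On each subspace, the array is determined by which of the $2n^2$ inequalities
$$nG(y\mathbf x_i'\beta)\ge l,\qquad1\le i,l\le n,\quad y=\pm1,$$
hold. Since $G$ is monotone, each inequality is trivial or defines an open or closed half-space.

Let $S(N,d)$ be the largest number of sign patterns in $\{-,0,+\}^N$ generated by $N$ affine functions on $R^d$. Adding one function at a time gives $S(N,d)\le S(N-1,d)+2S(N-1,d-1)$, and hence $S(N,d)\le(2N+1)^d$. The number of arrays is thus at most $p^m(4n^2+1)^{q+m}$. This is at most $p^{C(m+1)}$ by (A2) and $p\ge n$. □
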